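# PEIRA One Row at a Time: An Elementary Proof of Convergence and Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-distillation with an optimal regularized linear predictor, and the related PEIRA objective, learn nonlinear canonical correlation subspaces. Arbel, Terver and Ponce (2026) proved that both dynamics converge from every initialization and identified their stable equilibria. Their proof uses the Łojasiewicz–Simon theorem, a Palais–Smale argument and a full diagonalization of the Jacobian. We give an elementary proof that needs none of these. In an eigenbasis of the signal matrix, the Lyapunov function is a sum of one-variable polynomials, up to an error quadratic in its gradient. This decoupling yields both the equilibria and convergence, and stability follows from one formula for the Hessian. The argument covers arbitrary square-integrable encoders and does not require distinct canonical correlations. It therefore also proves the original authors' conjecture on repeated correlations.

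## 1 Introduction

*Non-contrastive* self-supervised learning trains encoders of two views of the data to predict each other. Its central difficulty is *collapse*, in which the features lose some or all of their dimensions. Arbel, Terver and Ponce (2026), hereafter ATP, analyze two such methods with nonparametric encoders: stop-gradient self-distillation and the gradient flow of their PEIRA objective. Their main theorem, stated as Propositions 4.1–4.4 of their paper, says that both flows converge to representations built from nonlinear canonical directions. Collapse can be stable for self-distillation, whereas the stable equilibria of PEIRA are its global minimizers.

In this work, we reprove all four propositions. Beyond calculus and linear algebra, we use only the spectral theorem for compact operators and local existence and uniqueness for smooth ordinary differential equations. Our contributions are the following:

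1. We show that the $k$ components of the encoders decouple into scalar problems, with errors controlled by the gradient **(Proposition B.2)**. This gives convergence **(Proposition B.3)** and, when the gradient vanishes, the list of equilibria **(Proposition B.4)**.

2. We derive one stability criterion for both dynamics without diagonalizing the Jacobian **(Proposition B.5)**. Global optimality for PEIRA then follows from convergence.

3. We remove the assumption that the canonical correlations are distinct. For the stability of PEIRA, this extension was conjectured in Appendix B.6 of ATP.

## 2 Related work

**Dynamics of self-distillation.** Tian et al. (2021), Tang et al. (2023) and Ponce et al. (2025) study these dynamics mainly for linear encoders. The nonparametric theorem is due to ATP, and theirs is the only earlier proof known to us. We take from them the operator formulation, the Lyapunov function and its relation to the vector field, and the directions that witness instability. They also use the monotonicity of $x(x+\lambda)^2$ at exact equilibria, and our decoupling begins with a quantitative version of that step. Everything we borrow from them is proved again below.

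**Gradient inequalities.** Deducing finite length from a gradient inequality is the classical argument of Łojasiewicz (1984); see Lageman (2007) and Bárta et al. (2012) for gradient-like systems. ATP obtain their inequality from an abstract theorem on analytic functions with Fredholm Hessian. We prove ours directly, in the spirit of Liu et al. (2015), who treat quadratic objectives on finite-dimensional Stiefel manifolds and also find critical points by diagonalizing a compressed matrix. One of our steps is the standard residual bound for approximate eigenvectors (Parlett, 1998).

**Landscapes with symmetry.** Detecting saddles by moving toward an omitted eigenvector goes back at least to Baldi and Hornik (1989). Working on a complement of the symmetry directions is also standard; see Josz and Ouyang (2026) for a recent use. We choose a triangular complement, as in the Cholesky factorization.

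## 3 From two dynamics to one potential

Let $\mathbb P$ be the law of a pair of views $(x,y)$, and fix $k\ge1$ and $\lambda>0$. For encoders $U\in L^2(\mathbb P_X;\mathbb R^k)$ and $V\in L^2(\mathbb P_Y;\mathbb R^k)$, write $W=(U,V)$ and

$$
\Sigma=\mathbb E[U(x)V(y)^\top+V(y)U(x)^\top],\qquad N=\mathbb E[U(x)U(x)^\top+V(y)V(y)^\top].
$$

These are the *signal* and *noise* matrices. With $G=N+\lambda I$, the optimal ridge predictor between the views is $P=\Sigma G^{-1}$.

The *self-distillation* dynamics differentiate each prediction loss with respect to the student only, holding $P$ and the teacher fixed:

$$
\dot U=-\partial_U\Big(\tfrac12\mathbb E\|PU-V\|^2+\tfrac\lambda2\|U\|^2\Big),\qquad
\dot V=-\partial_V\Big(\tfrac12\mathbb E\|PV-U\|^2+\tfrac\lambda2\|V\|^2\Big). \tag{1}
$$

The *PEIRA* dynamics are the gradient flow of

$$
\mathcal E(U,V)=-\tfrac12\operatorname{Tr}P+\tfrac\lambda2\big(\|U\|^2+\|V\|^2\big). \tag{2}
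$$

We write both as $\dot W=-F(W)$, and set $\kappa=1$ for self-distillation and $\kappa=0$ for PEIRA. Both will be analyzed through ATP's potential, here divided by two:

$$
L(W)=\frac16\operatorname{Tr}G^3-\frac1{2\kappa+2}\operatorname{Tr}\Sigma^{\kappa+1}. \tag{3}
$$

As in ATP, an equilibrium is *stable* when no eigenvalue of the Jacobian of $F$ there has negative real part. A *strict saddle* of $\mathcal E$ is a critical point at which the Hessian has a negative eigenvalue.

## 4 Convergence and stability of the two dynamics

We work throughout under ATP's regularity assumption.

**Assumption (A).** The law $\mathbb P$ has a density $\varrho$ with respect to $\mathbb P_X\otimes\mathbb P_Y$, and $\mathbb E_{\mathbb P}[\varrho]<\infty$.

**Definition 4.1 (Canonical systems).** A *canonical system* consists of orthonormal families $(\psi_i)$ in $L^2(\mathbb P_X)$ and $(\xi_i)$ in $L^2(\mathbb P_Y)$, of common size $R\le\infty$, such that

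$$
\mathbb E[u(x)v(y)]=\sum_{i=1}^R c_i\langle u,\psi_i\rangle\langle v,\xi_i\rangle
$$

for all square-integrable $u,v$. The numbers $c_1\ge c_2\ge\dots>0$ are the *canonical correlations*.

Such systems exist under Assumption (A); see Appendix A. In the statements below, $(\psi_i,\xi_i)$ and $(\psi_i^\pm,\xi_i^\pm)$ range over all canonical systems. When the $c_i$ are distinct, two systems differ only by signs, which the vectors $\mathbf q_i$ absorb. One fixed system then suffices, and we recover the statements of ATP.

### 4.1 The self-distillation equilibria and their stability

For $\epsilon=\pm1$, define the filter $f_\epsilon(c)=\frac12\big(c+\epsilon\sqrt{c^2-4\lambda}\big)$ if $c\ge2\sqrt\lambda$, and $f_\epsilon(c)=0$ otherwise.

**Proposition 4.1 (Convergence and equilibria).** *Every solution of (1) exists for all $t\ge0$ and converges in norm to an equilibrium. Along it, $\frac13\operatorname{Tr}G^3-\frac12\operatorname{Tr}\Sigma^2$ is non-increasing. The equilibria are exactly the pairs*

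$$
U^\star=\frac1{\sqrt2}\sum_{\sigma=\pm}\sum_{i\in D^\sigma}f_{\epsilon_i^\sigma}(c_i)\,\psi_i^\sigma\,\mathbf q_i^\sigma,\qquad
V^\star=\frac1{\sqrt2}\sum_{\sigma=\pm}\sum_{i\in D^\sigma}\sigma f_{\epsilon_i^\sigma}(c_i)\,\xi_i^\sigma\,\mathbf q_i^\sigma, \tag{4}
$$

*where $D^\pm$ are sets of canonical indices with $|D^+|+|D^-|\le k$, each $\epsilon_i^\sigma$ is $\pm1$, and the $\mathbf q_i^\sigma$ form an orthonormal family in $\mathbb R^k$.*

Stability selects the larger filter and, for each sign, the leading directions.

**Proposition 4.2 (Stability).** *The stable equilibria of (1) are exactly the pairs (4) with all $\epsilon_i^\sigma=1$ and $D^\pm=\{1,\dots,r^\pm\}$, where $0\le r^\pm\le R$ and $r^++r^-\le k$. In particular, $U^\star=V^\star=0$ is stable.*

**Sketch of proofs.** Rotate $\mathbb R^k$ so that $\Sigma$ is diagonal. Up to errors of order $\|\nabla L\|$, the components of $W$ are then orthogonal eigenvectors of the cross-covariance operator. This describes the equilibria. It also reduces a gradient inequality for $L$ to finitely many polynomials in one variable. The inequality holds on whole balls, so trajectories have finite length and no compactness argument is needed.

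For stability, an infinitesimal rotation makes any perturbation triangular. The Hessian of $L$ then splits into terms whose signs can be read off. Complete proofs are in Appendices B–E.

### 4.2 The PEIRA equilibria and their stability

Let $g(c)=\max(\sqrt c-\lambda,0)^{1/2}$ and $r_{\max}=\min\big(k,\#\{i:\sqrt{c_i}>\lambda\}\big)$.

**Proposition 4.3 (Convergence and equilibria).** *Every trajectory of the gradient flow of $\mathcal E$ exists for all $t\ge0$ and converges in norm to a critical point. The critical points are exactly the pairs*

$$
U^\star=\frac1{\sqrt2}\sum_{i\in D}g(c_i)\,\psi_i\,\mathbf q_i,\qquad V^\star=\frac1{\sqrt2}\sum_{i\in D}g(c_i)\,\xi_i\,\mathbf q_i, \tag{5}
$$

*where $D$ is a set of at most $k$ canonical indices and the $\mathbf q_i$ are orthonormal in $\mathbb R^k$.*

**Proposition 4.4 (Stability).** *The stable equilibria and the global minimizers of $\mathcal E$ coincide. They are exactly the pairs (5) with $D=\{1,\dots,r_{\max}\}$. Every other critical point is a strict saddle, and*

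$$
\min\mathcal E=-\frac12\sum_{i=1}^{r_{\max}}(\sqrt{c_i}-\lambda)^2 .
$$

Thus the zero representation is unstable whenever $\lambda<\sqrt{c_1}$.

**Sketch of proofs.** Convergence and stability follow from the same arguments with $\kappa=0$. Since every point flows downhill to a critical point, the smallest critical value is the global minimum. Details are in Appendix C.2.

## 5 Conclusions

We have derived ATP's theorem from one decoupling estimate and one Hessian formula. The table shows what these replace.

| Step | Proof of ATP | Present proof |
|---|---|---|
| Cluster points | Barbalat's lemma, Palais–Smale condition, operator compactness lemma | Not needed |
| Convergence | Fredholm Hessian, Łojasiewicz–Simon theorem, trapping argument | Decoupling and polynomials in one variable |
| Equilibria | Commutation argument with distinct eigenvalues | Decoupling at zero gradient |
| Stability | Full eigendecomposition of the Jacobian | Formula (15) |
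| Global minimum | Von Neumann and Courant–Fischer inequalities | Comparison of critical values |

**Limitations.** Like the original theorem, ours concerns population dynamics in continuous time with an exact predictor. Stability is meant in the linearized sense of Section 3.

**Future work.** The proof gives exponential convergence unless $\lambda$ lies at a filter threshold (Remark D.1). It would be useful to obtain explicit constants and a discrete-time counterpart.

# Appendix

## A Background on canonical correlation analysis

The following facts are standard (Michaeli et al., 2016). Assumption (A) says that $\varrho\in L^2(\mathbb P_X\otimes\mathbb P_Y)$. The integral operator $C:L^2(\mathbb P_Y)\to L^2(\mathbb P_X)$ with kernel $\varrho$ is therefore Hilbert–Schmidt, hence compact. It satisfies $\langle u,Cv\rangle=\mathbb E[u(x)v(y)]$, so $\|C\|_{\rm op}\le1$. Canonical systems are precisely its singular value decompositions.

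On $\mathcal H=L^2(\mathbb P_X)\times L^2(\mathbb P_Y)$, define $A(u,v)=(Cv,C^*u)$. This operator is compact and self-adjoint, with $\|A\|_{\rm op}\le1$. By the spectral theorem, every closed $A$-invariant subspace has an orthonormal basis of eigenvectors, and only finitely many eigenvalues lie outside any neighborhood of zero.

The nonzero eigenvalues of $A$, with multiplicity, are the $\pm c_i$. The corresponding unit eigenvectors are

$$
(\psi_i,\pm\xi_i)/\sqrt2. \tag{6}
$$

Applying one orthogonal matrix to both the $\psi_i$ and the $\xi_i$ within a block of equal correlations gives another canonical system. Hence any orthonormal family of eigenvectors whose eigenvalues are all positive, or all negative, has the form (6) for some canonical system.

## B Proof strategy and key results

### B.1 Setting and notation

We identify $W=(U,V)$ with the operator $\mathcal H\to\mathbb R^k$ whose *rows* are $w_p=(U_p,V_p)\in\mathcal H$. We write $W^\top$ for its adjoint and use the inner product $\langle H,W\rangle=\operatorname{Tr}(HW^\top)$, which is the $L^2$ inner product of encoders. Then $WA$ has rows $Aw_p$, and

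$$
N=WW^\top,\qquad \Sigma=WAW^\top .
$$

Set $a_p=\|w_p\|$ and $d_p=G_{pp}=a_p^2+\lambda$. Zeroth powers always equal $1$ or $I$.

For orthogonal $\Theta\in\mathbb R^{k\times k}$, we have $L(\Theta W)=L(W)$, $\mathcal E(\Theta W)=\mathcal E(W)$ and $F(\Theta W)=\Theta F(W)$. We call $\Theta W$ a *rotation* of $W$. Rotations preserve $\|W\|$, $\|\nabla L\|$, equilibria and stability, and some rotation makes $\Sigma$ diagonal.

### B.2 Reduction to scalar problems and convergence

The three results of this subsection are proved in Appendix D. The first, implicit in ATP, says that both flows are preconditioned gradient flows of $L$.

**Proposition B.1 (Factorization).** *Let $\tilde G=W^\top W+\lambda I$ and $T_WH=\lambda G^{-1}H\tilde G^{-1}$. Then*

$$
\nabla L(W)=G^2W-\Sigma^\kappa WA,\qquad F(W)=T_W\nabla L(W). \tag{7}
$$

*The operator $T_W$ is self-adjoint, and $\lambda(\|W\|^2+\lambda)^{-2}I\preceq T_W\preceq\lambda^{-1}I$.*

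When $k=1$ and the only row is an eigenvector of $A$ with eigenvalue $s$ and norm $a$, the potential equals $\phi_s(a)$, where

$$
\phi_s(a)=\frac{(a^2+\lambda)^3}6-\frac{(sa^2)^{\kappa+1}}{2\kappa+2},\qquad
\phi_s'(a)=a\big((a^2+\lambda)^2-s^{\kappa+1}a^{2\kappa}\big).
$$

The main estimate reduces the general case to this one.

**Proposition B.2 (Decoupling).** *For each $b>0$ there is a finite set $\mathcal S$, consisting of $0$ and eigenvalues of $A$, with the following property. Suppose that $\|W\|\le b$ and $\Sigma$ is diagonal, and put $\eta=\|\nabla L(W)\|$. Then there are $s_1,\dots,s_k\in\mathcal S$ such that*

$$
\langle w_p,w_j\rangle=O(\eta)\ \ (p\ne j),\qquad (A-s_p)w_p=O(\eta),\qquad \phi_{s_p}'(a_p)=O(\eta), \tag{8}
$$

$$
L(W)=\sum_{p=1}^k\phi_{s_p}(a_p)+O(\eta^2). \tag{9}
$$

*The implied constants depend only on $A$, $k$, $\lambda$ and $b$.*

**Proposition B.3 (Convergence).** *Every solution of $\dot W=-F(W)$ exists for all $t\ge0$, has finite length and converges to an equilibrium. Along it, $L$ is non-increasing.*

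### B.3 Equilibria and their stability

The next two results are proved in Appendix E.

**Proposition B.4 (Normal form).** *A point is an equilibrium if and only if, after a rotation, its rows are $a_1z_1,\dots,a_rz_r,0,\dots,0$ for some $0\le r\le k$, where the $z_p$ are orthonormal and*

$$
Az_p=s_pz_p,\qquad a_p>0,\qquad d_p^2=s_p^{\kappa+1}a_p^{2\kappa},\qquad |s_1|\ge\dots\ge|s_r|>0. \tag{10}
$$

Given a normal form, call an eigenvalue of $A$ *available* if it has an eigenvector orthogonal to $z_1,\dots,z_r$. These are the eigenvalues that remain when $s_1,\dots,s_r$ are removed, counting multiplicity.

**Proposition B.5 (Stability criterion).** *An equilibrium in normal form is stable if the following conditions hold:*

- *(i) $s/s_p\le1$ for every $p\le r$ and every available $s$;*
- *(ii) if $r<k$, then $(1-\kappa)s\le\lambda^2$ for every available $s$;*
- *(iii) $2d_p\ge\kappa s_p^2$ for every $p\le r$.*

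*If any of them fails, the Jacobian of $F$ has a negative real eigenvalue.*

## C Proofs of the main results

### C.1 Self-distillation

**Proof of Proposition 4.1.** Proposition B.3 gives convergence and the monotonicity of $2L$, which is the stated Lyapunov function. For $\kappa=1$, the scalar equation in (10) reads $a_p^2+\lambda=|s_p|a_p$. It holds exactly when $|s_p|\ge2\sqrt\lambda$ and $a_p=f_{\pm1}(|s_p|)$. Writing the $z_p$ of each sign in the form (6) and undoing the rotation shows that the equilibria are exactly the pairs (4). Terms of (4) whose filter vanishes correspond to zero rows. ∎

**Proof of Proposition 4.2.** Apply Proposition B.5. Condition (ii) is automatic. Since $d_p=|s_p|a_p$, condition (iii) says that $a_p\ge|s_p|/2$, that is, $a_p=f_1(|s_p|)$.

Condition (i) says that no available eigenvalue has the sign of some $s_p$ and a larger modulus than that $s_p$. Equivalently, the positive $s_p$ are $c_1,\dots,c_{r^+}$ and the negative ones are $-c_1,\dots,-c_{r^-}$, for some $r^\pm$. This is the stated form. Allowing indices with $f_1(c_i)=0$ adds no further points, because such indices come last. ∎

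### C.2 PEIRA

**Proof of Proposition 4.3.** Proposition B.3 gives convergence. For $\kappa=0$, the scalar equation in (10) reads $(a_p^2+\lambda)^2=s_p$. With $a_p>0$, it holds exactly when $s_p>\lambda^2$ and $a_p=g(s_p)$. Using (6) and undoing the rotation gives (5). ∎

**Proof of Proposition 4.4.** In a normal form, $s_1\ge\dots\ge s_r$ is a selection from the list $c_1\ge c_2\ge\cdots$. Hence $\lambda^2<s_p\le c_p$ and $r\le r_{\max}$.

Condition (iii) is automatic, and (i) says that $s_p=c_p$ for all $p\le r$. Given this, (ii) says that $r=r_{\max}$. This identifies the stable equilibria. Since the Jacobian of $F$ is the Hessian of $\mathcal E$, all other critical points are strict saddles.

In a normal form, $\Sigma$ and $G$ are diagonal and $d_p=\sqrt{s_p}$ for $p\le r$. Therefore

$$
\mathcal E=\frac12\sum_{p\le r}a_p^2\Big(\lambda-\frac{s_p}{d_p}\Big)=-\frac12\sum_{p\le r}(\sqrt{s_p}-\lambda)^2\ \ge\ -\frac12\sum_{i\le r_{\max}}(\sqrt{c_i}-\lambda)^2,
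$$

with equality exactly at the stable equilibria. From any starting point, the gradient flow converges to a critical point without increasing $\mathcal E$, so the lower bound holds everywhere. Global minimizers are critical points, so they are exactly the stable equilibria. ∎

## D Proofs of the reduction and of convergence

### D.1 Proof of Proposition B.1

The derivatives of $G$ and $\Sigma$ in a direction $H$ are $HW^\top+WH^\top$ and $HAW^\top+WAH^\top$. This gives the formula for $\nabla L$, as well as

$$
\nabla\mathcal E=G^{-1}(PW-WA)+\lambda W.
$$

The two partial derivatives in (1), evaluated in the direction $H$, add up to $\langle PH,PW-WA\rangle+\lambda\langle H,W\rangle$. Since $P^\top=G^{-1}\Sigma$, both vector fields take the form

$$
F(W)=G^{-1}\Sigma^\kappa(PW-WA)+\lambda W. \tag{11}
$$

From $GW=W\tilde G$ we get $W=GW\tilde G^{-1}$ and

$$
PW=WAW^\top W\tilde G^{-1}=WA-\lambda WA\tilde G^{-1}.
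$$

Substituting into (11) yields $F=\lambda G^{-1}(G^2W-\Sigma^\kappa WA)\tilde G^{-1}$.

Finally, $H\mapsto G^{-1}H$ and $H\mapsto H\tilde G^{-1}$ are commuting self-adjoint operators with spectra in $[(\|W\|^2+\lambda)^{-1},\lambda^{-1}]$. The claims about $T_W$ follow. ∎

### D.2 Proof of Proposition B.2

Note that $\eta$ is bounded on the ball $\|W\|\le b$.

**The rows are almost orthogonal.** The function $\gamma(t)=t(|t|+\lambda)^2$ is a bijection of $\mathbb R$ with $\gamma'\ge\lambda^2$. By (7),

$$
\nabla L(W)\,W^\top=\gamma(N)-\Sigma^{\kappa+1}.
$$

Let $n_p=\gamma^{-1}(\Sigma_{pp}^{\kappa+1})$, and let $e_p$ be the $p$-th coordinate vector of $\mathbb R^k$. Expanding $e_p$ in an eigenbasis of $N$, and then using that $\Sigma$ is diagonal, we obtain

$$
\lambda^2\|(N-n_p)e_p\|\le\|(\gamma(N)-\gamma(n_p))e_p\|=\|\nabla L(W)\,W^\top e_p\|\le b\eta .
$$

So the off-diagonal entries $\langle w_p,w_j\rangle$ of $N$, which are also those of $G$, are $O(\eta)$. Taking row $p$ of $\nabla L(W)$ in (7) now gives

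$$
d_p^2w_p-\Sigma_{pp}^\kappa Aw_p=O(\eta). \tag{12}
$$

**Each row is almost an eigenvector.** Dividing (12) by $d_p^2\ge\lambda^2$ gives $(I-\tau A)w_p=O(\eta)$ for a number $\tau$ with $|\tau|\le\tau_0:=b^{2\kappa}/\lambda^2$. Let $\mathcal S$ consist of $0$ and the finitely many eigenvalues with $|s|\ge1/(2\tau_0)$. Every other eigenvalue satisfies $|1-\tau s|\ge\frac12$.

For distinct $s,s'\in\mathcal S$, the continuous function $t\mapsto\max(|1-ts|,|1-ts'|)$ never vanishes. These finitely many functions thus have a common lower bound $\delta\in(0,\frac12]$ on $[-\tau_0,\tau_0]$, independent of $W$. Hence at most one eigenvalue $s$ satisfies $|1-\tau s|<\delta$, and it belongs to $\mathcal S$. Call it $s_p$, or put $s_p=0$ if there is none.

Let $v$ be the component of $w_p$ orthogonal to $\ker(A-s_p)$. Expanding in an eigenbasis of $A$ gives $\delta\|v\|\le\|(I-\tau A)w_p\|=O(\eta)$. Consequently,

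$$
(A-s_p)w_p=(A-s_p)v=O(\eta),\qquad \Sigma_{pp}-s_pa_p^2=\langle v,(A-s_p)v\rangle=O(\eta^2). \tag{13}
$$

**Passing to scalars.** Substituting (13) into (12) gives

$$
|\phi_{s_p}'(a_p)|=\big\|(d_p^2-s_p^{\kappa+1}a_p^{2\kappa})w_p\big\|=O(\eta),
$$

which completes (8). In $\operatorname{Tr}G^3=\sum_{p,j,l}G_{pj}G_{jl}G_{lp}$, every term except those with $p=j=l$ contains at least two off-diagonal factors. So $\operatorname{Tr}G^3=\sum_pd_p^3+O(\eta^2)$. By (13), also $\operatorname{Tr}\Sigma^{\kappa+1}=\sum_p(s_pa_p^2)^{\kappa+1}+O(\eta^2)$. These two identities give (9). ∎

### D.3 Proof of Proposition B.3

**Global existence.** By Proposition B.1, $\dot L=-\langle\nabla L,T_W\nabla L\rangle\le0$. Moreover,

$$
\operatorname{Tr}G^3\ge\|W\|^6/k^2,\qquad |\operatorname{Tr}\Sigma^{\kappa+1}|\le k\|W\|^{2\kappa+2}.
$$

Hence $L$ is bounded below and has bounded sublevel sets, so the solution stays in a ball $\|W\|\le b$. The smooth field $F$ is bounded on this ball. The solution thus has a limit at any finite endpoint and can be continued, so it exists for all $t\ge0$.

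**A gradient inequality on the ball.** Take $\mathcal S$ from Proposition B.2. For $s\in\mathcal S$, let $\mathcal C_s$ be the finite, nonempty set of critical values of $\phi_s$ on $\mathbb R$. Let $m\in\{1,\dots,5\}$ be the largest multiplicity of a real zero of these $\phi_s'$, and put $\theta=m/(m+1)\in[\frac12,1)$. Then

$$
\operatorname{dist}(\phi_s(a),\mathcal C_s)=O\big(|\phi_s'(a)|^{1/\theta}\big)\qquad(0\le a\le b).
$$

Indeed, near a zero $a_0$ of multiplicity $n$, the left side is $O(|a-a_0|^{n+1})$, while $|\phi_s'(a)|$ is comparable to $|a-a_0|^n$ and $n/\theta\le n+1$. Away from its zeros, $|\phi_s'|$ is bounded below.

Let $\mathcal C$ be the finite set of sums of $k$ elements of $\bigcup_{s\in\mathcal S}\mathcal C_s$, with repetition allowed. After rotating $W$, we combine the last display with (8), (9) and $1/\theta\le2$ to get

$$
\operatorname{dist}(L(W),\mathcal C)^\theta=O(\|\nabla L(W)\|)\qquad(\|W\|\le b). \tag{14}
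$$

**Finite length.** Let $L_\infty=\lim_tL(W_t)$ and $u(t)=L(W_t)-L_\infty\ge0$. If $u$ reaches zero, then $\dot L=0$ afterwards and the solution is stationary. Assume therefore that $u>0$.

For all large $t$, we have $u(t)\le\operatorname{dist}(L(W_t),\mathcal C)$. Indeed, points of $\mathcal C$ not exceeding $L_\infty$ are at distance at least $u(t)$ from $L(W_t)$, and the distances to the finitely many others have positive limits. By the bounds on $T_W$ and (14), there are constants $\alpha,\beta>0$ such that, for large $t$,

$$
-\dot u\ \ge\ \alpha\|\nabla L\|^2\ \ge\ \alpha\lambda\|\nabla L\|\,\|\dot W\|\ \ge\ \beta u^\theta\|\dot W\| .
$$

Dividing by $\beta u^\theta$ and integrating gives

$$
\int_t^\infty\|\dot W\|\le\frac{u(t)^{1-\theta}}{\beta(1-\theta)}<\infty .
$$

By completeness, $W_t$ converges to some $W^\star$. The integrable function $\|\dot W_t\|$ tends to $\|F(W^\star)\|$, so $F(W^\star)=0$. ∎

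**Remark D.1 (Rate).** All real zeros of $\phi_s'$ are simple unless $s=\lambda^2$ (for $\kappa=0$) or $s^2=4\lambda$ (for $\kappa=1$). If no canonical correlation lies at the relevant threshold, then $\theta=\frac12$. In that case $-\dot u$ is eventually at least a positive constant times $u$, and the length bound shows that $W_t$ converges exponentially fast.

## E Proofs of the normal form and of the stability criterion

### E.1 Proof of Proposition B.4

By Proposition B.1, the equilibria are the zeros of $\nabla L$. At such a point, rotate to make $\Sigma$ diagonal and apply (8) with $\eta=0$. The rows are orthogonal, $Aw_p=s_pw_p$, and $\phi_{s_p}'(a_p)=0$. For a nonzero row, the last equation is $d_p^2=s_p^{\kappa+1}a_p^{2\kappa}$, which forces $s_p\ne0$. Permuting the rows gives (10).

Conversely, in a normal form $G$ and $\Sigma$ are diagonal. Row $p$ of $\nabla L$ equals $(d_p^2-s_p^{\kappa+1}a_p^{2\kappa})w_p=0$ for $p\le r$, and it vanishes for $p>r$. ∎

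### E.2 Proof of Proposition B.5

Let $W$ be an equilibrium in normal form, and let $B=\nabla^2L(W)$. Since $\nabla L(W)=0$, the Jacobian of $F$ at $W$ is $J=T_WB$. It is self-adjoint for the inner product $\langle\cdot,T_W^{-1}\cdot\rangle$, and its quadratic form in that inner product is $\langle H,BH\rangle$. We study the sign of this form.

**Triangular perturbations suffice.** For a perturbation $H$ with rows $h_p$, put $X=HW^\top$. Thus $X_{pj}=\langle h_p,w_j\rangle$, which is zero for $j>r$.

For skew-symmetric $\Omega$, differentiating $\nabla L(e^{t\Omega}W)=0$ gives $B(\Omega W)=0$. Replacing $H$ by $H+\Omega W$ therefore leaves $\langle H,BH\rangle$ unchanged, and it adds $\Omega_{pj}a_j^2$ to $X_{pj}$. The entries of $\Omega$ below the diagonal are free, so we may assume that $X$ is upper triangular.

**The Hessian formula.** Let $S=\operatorname{diag}(s_1,\dots,s_r,0,\dots,0)$. At $W+tH$, the matrices $G$ and $\Sigma$ become

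$$
G+t(X+X^\top)+t^2HH^\top,\qquad \Sigma+t(XS+SX^\top)+t^2HAH^\top .
$$

Differentiating (3) twice at $t=0$ gives

$$
\langle H,BH\rangle=\operatorname{Tr}\big(G^2HH^\top-\Sigma^\kappa HAH^\top\big)+\operatorname{Tr}\big(G(X+X^\top)^2\big)-\frac\kappa2\operatorname{Tr}\big((XS+SX^\top)^2\big).
$$

Since $G$ and $\Sigma$ are diagonal and $X$ is upper triangular, this is

$$
\langle H,BH\rangle=\sum_{p=1}^k\langle h_p,B_ph_p\rangle+\sum_{p\le j\le r}(1+\mathbf 1_{p=j})\,(d_p+d_j-\kappa s_j^2)\,X_{pj}^2, \tag{15}
$$

where, by (10),

$$
B_p=d_p^2I-\Sigma_{pp}^\kappa A=\begin{cases}d_p^2\,(I-A/s_p),&p\le r,\\ \lambda^2I-(1-\kappa)A,&p>r.\end{cases}
$$

**The conditions imply stability.** Assume (i)–(iii). For $p\le j\le r$, condition (iii) and the ordering in (10) give

$$
d_p+d_j\ge\kappa(s_p^2+s_j^2)/2\ge\kappa s_j^2 .
$$

So the second sum in (15) is nonnegative.

Next, extend $z_1,\dots,z_r$ to an orthonormal eigenbasis of $A$. Each $B_p$ is diagonal in this basis. Its eigenvalues on the added vectors are nonnegative by (i) and (ii). By triangularity, $h_p$ can have a component along $z_j$ only if $p\le j\le r$, and there $B_p$ has the eigenvalue $d_p^2(1-s_j/s_p)\ge0$. So the first sum is nonnegative as well.

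Thus $J$ is self-adjoint with a nonnegative quadratic form, and its eigenvalues are real and nonnegative.

**A failed condition gives a negative eigenvalue.** Take $H$ with a single nonzero row $h_p$, chosen as follows.

- If (i) fails for $p$ and $s$, let $h_p$ be a unit eigenvector for $s$ orthogonal to all the $z_j$. If (ii) fails for $s$, do the same with $p=r+1$. Then $X=0$, and (15) equals $\langle h_p,B_ph_p\rangle<0$.
- If (iii) fails for $p$, let $h_p=z_p$. Then $X$ is diagonal, and (15) equals $2a_p^2(2d_p-\kappa s_p^2)<0$.

In each case, $\mathcal K=\operatorname{span}(z_1,\dots,z_r,h_p)$ is $A$-invariant. Let $\mathcal K^k$ be the finite-dimensional space of operators with rows in $\mathcal K$. It contains $W$ and $H$, and $F$ maps it into itself by (11), so $J$ does too. The restriction of $J$ to $\mathcal K^k$ is self-adjoint and its quadratic form is negative at $H$. It therefore has a negative eigenvalue. ∎
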